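# SHORT PROOFS OF ORBIT THEOREMS FOR NEURAL COMPUTATION GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change of latent basis alters the factors $A,B$ of a linear map while preserving their product. The paper *Invariant Graph Properties for Neural Computation Graphs* proves that $(AB,\operatorname{im}A,\ker B)$ determines the pair up to such a change, at every rank. Its proof builds and matches two four-part decompositions of the latent space. This note replaces that construction by one matrix identity and the fact that a nonzero polynomial has finitely many roots. The same identity determines the closed orbits. A second short argument proves the paper's closed-orbit theorem for positive rescaling without conserved flows or a theorem of alternatives. Both theorems are proved at full strength, and no lemma of the paper is used.

## 1 INTRODUCTION

Many parameter vectors describe the same neural network. A ReLU unit can trade scale between its incoming and outgoing weights, and an attention head can use any basis for its latent spaces. A description of a network that ignores these choices must be constant on symmetry orbits. It is complete if it also tells different orbits apart.

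Anonymous (2026), called the *source paper* below, studies complete descriptions for both symmetries. The work in its proofs lies in the degenerate cases. Rank loss is handled by sorting latent directions into four classes. Zero weights are handled by flow decomposition, Stiemke's alternative, and a potential on a contracted graph.

*Can the degenerate cases be settled without first describing their structure?*

The source paper does not name a single main theorem. I take it to be the all-rank orbit classification, its Theorem 5.1. The other natural candidate is the closed-orbit theorem, its Theorem 4.4, so I simplify that proof as well.

**Contributions** This note gives:

1. A proof of the orbit classification by following the straight line between two factors (Theorem 5.1, proved in Appendix B.1). The same line yields the closed orbits.
2. A proof of the closed-orbit theorem for rescaling that deletes one unit at a time and reads limiting scales from path products (Theorem 4.2, proved in Appendix A.2).
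3. Proofs of the source paper's two remaining main-text theorems. The invariant ring follows from the deletion argument. The fixed-support quotient is already an immediate consequence of orthogonal projection, and I claim no simplification of it.

## 2 Related work

**Orbits of factor pairs.** The classification is a general linear analogue of Witt's extension theorem; Sprehn & Wahl (2018) give a modern proof of the latter. As I recall it, the classification also appears in Kraft (1984, §II.4.1), with a proof by adapted decompositions. I have not rechecked that text. Skerritt & Vizman (2018, §5) treat the case where $B$ is injective and $A$ is surjective. Pepin Lehalleur & Rimányi (2024) study fibers of longer matrix products through quiver representations. In that language, the source paper's four summands correspond to the four interval modules containing the latent vertex.

**Choosing a generic scalar.** Making two expressions invertible by one choice of scalar is a familiar device, for example in the study of stable range (Goodearl & Menal, 1988). Here it is a one-parameter form of the principle that two dense open orbits must meet. The contribution is its application to the orbit classification through identity (4), which I have not seen elsewhere.

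**Orbits under rescaling.** Stock & Gribonval (2023, Theorem 1) show that path products and signs determine the orbit when every hidden unit lies on a nonzero path; see also Meng et al. (2019). Recovering scales from partial path products is an idea from that line of work. Leroy et al. (2026) study closed orbits through norm minimization and geometric invariant theory, following Kempf & Ness (1979). They use the walk that finds a unit with no incoming or no outgoing weight. They also observe that such a unit can be rescaled to zero in the limit. Appendix A.2 shows that these elementary ideas suffice for the entire theorem.

## 3 Parameter symmetries and orbit closures

### 3.1 The two group actions

**Positive rescaling.** Fix a finite directed acyclic multigraph with edge set $E$, hidden vertices $V_H$, and boundary vertices $V_B$. The group $\mathcal D_+=(\mathbb R_{>0})^{V_H}$ acts on $\mathbb R^E$ by

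$$(r\cdot w)_e=\frac{r_v}{r_u}\,w_e\qquad\text{for }e:u\to v,$$

where $r_v=1$ on $V_B$. For a directed path $\gamma$ from $u$ to $v$, put $p_\gamma(w)=\prod_{e\in\gamma}w_e$. The intermediate scales cancel, so

$$p_\gamma(r\cdot w)=\frac{r_v}{r_u}\,p_\gamma(w).\tag{1}$$

A *boundary path* has at least one edge, both ends in $V_B$, and all other vertices hidden. The *core* $w_{\rm bb}$ keeps the weights on boundary paths contained in $\operatorname{supp}w$ and is zero elsewhere. The support of $w$ is *boundary complete* if $w=w_{\rm bb}$.

**Change of basis.** Let $B:X\to H$ and $A:H\to Y$ be linear maps of finite-dimensional real spaces. The group $\mathrm{GL}(H)$ acts by $g\cdot(A,B)=(Ag^{-1},gB)$. Fix inner products and write $M^\dagger$ for the pseudoinverse of a map $M$. Thus $MM^\dagger$ and $M^\dagger M$ are the orthogonal projectors onto $\operatorname{im}M$ and $(\ker M)^\perp$.

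### 3.2 Orbit closures and continuous invariants

For either group $G$, an orbit closure is closed and $G$-stable. Hence

$$y\in\overline{G\cdot x}\quad\Longrightarrow\quad\overline{G\cdot y}\subseteq\overline{G\cdot x}.\tag{2}$$

A continuous invariant with values in a Hausdorff space has closed level sets. It is therefore constant on each orbit closure.

## 4 Orbits under positive rescaling

### 4.1 A fixed support

Let $\Omega_{S,\sigma}$ consist of the weights with support $S$ and signs $\sigma$, and write $y=\log|w_S|$. Define the incidence matrix $B_S$ by $(B_S^{\mathsf T}\alpha)_e=\alpha_v-\alpha_u$ for $e:u\to v$ in $S$, with $\alpha=0$ on $V_B$. Let $\Pi_S$ be the orthogonal projector onto $\ker B_S$.

**Theorem 4.1** (Fixed-support quotient; source Theorem 4.1)**.** *Give $\Omega_{S,\sigma}/\mathcal D_+$ the distance $\inf_\alpha\|y'-y-B_S^{\mathsf T}\alpha\|_2$.*

(a) *The map $[w]\mapsto\Pi_Sy$ is an isometry onto $\ker B_S$.*

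(b) *The point with log magnitudes $\Pi_Sy$ and signs $\sigma$ is the unique point of the orbit whose log magnitudes have least norm. It is also the only one whose log magnitudes lie in $\ker B_S$.*

*Proof sketch.* Apply Pythagoras' theorem in log coordinates, as the source paper does. Appendix A.1 has the details.

### 4.2 Vanishing weights

**Theorem 4.2** (Closed orbits and the core; source Theorem 4.4)**.** *Let $w\in\mathbb R^E$.*

(a) *The orbit of $w$ is closed exactly when $\operatorname{supp}w$ is boundary complete.*

(b) *Its closure contains exactly one closed orbit, that of $w_{\rm bb}$.*

(c) *For a nontrivial action, $\mathbb R^E/\mathcal D_+$ is not Hausdorff, and no continuous invariant into a Hausdorff space separates all orbits.*

*Proof sketch.* If $w\ne w_{\rm bb}$, some hidden unit has nonzero weights on one side only. Scale them to zero and repeat until the core remains. On the core, (1) expresses each scale as a ratio of path products, so convergence of the weights forces convergence of the scales. Appendix A.2 gives the complete proof.

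The source proof uses flow decomposition, Stiemke's alternative, a topological order on a contracted graph, and the fact that boundary paths span $\ker B_S$. None of these is needed here. The theorem also yields the invariant ring.

**Theorem 4.3** (Polynomial invariants; source Theorem 4.3)**.** *The boundary-path products generate $\mathbb R[w_e]^{\mathcal D_+}$. They are exactly the indecomposable invariant monomials, and no generating family has fewer members.*

*Proof sketch.* An invariant monomial has the same value at $w$ and $w_{\rm bb}$. If it is nonconstant, its variables must therefore include a boundary path. Divide by that path product and repeat. See Appendix A.3.

## 5 Orbits under general linear symmetries

### 5.1 The two-factor classification

**Theorem 5.1** (Orbit classification at every rank; source Theorem 5.1)**.** *The pairs $(A,B)$ and $(A',B')$ belong to one $\mathrm{GL}(H)$-orbit exactly when*

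$$AB=A'B',\qquad\operatorname{im}A=\operatorname{im}A',\qquad\ker B=\ker B'.\tag{3}$$

*Proof sketch.* Equal kernels allow the reduction to $B=B'$. With $D=A'-A$,

$$A\underbrace{\big(I+tA^\dagger D\big)}_{P_t}\;=\;A+tD\;=\;A'\underbrace{\big(I+(t-1)A'^\dagger D\big)}_{Q_t}.\tag{4}$$

Both brackets fix $B$, and both are invertible for all but finitely many $t$. The two orbits therefore share the point $(A+tD,B)$. Appendix B.1 gives the complete proof.

The difficulty in this theorem is invertibility. The equations $AP=A'$ and $PB=B$ have the obvious solution $P_1$, but it may be singular. For example, take $A=(1\;\;0)$, $A'=(0\;\;1)$, and $B=(1\;\;1)^{\mathsf T}$. Then

$$P_t=\begin{pmatrix}1-t&t\\0&1\end{pmatrix},\qquad Q_t=\begin{pmatrix}1&0\\1-t&t\end{pmatrix}.$$

The direct solutions $P_1$ and $Q_0$ are both singular, while every $t\notin\{0,1\}$ works.

The source proof obtains invertibility by constructing four subspaces for each pair, computing their dimensions, making the choices compatible, and defining $g$ on the pieces. Identity (4) replaces all of these steps by the choice of one scalar.

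### 5.2 Minimal factorizations

Call $(A,B)$ *minimal* if $\operatorname{rank}A=\operatorname{rank}B=\operatorname{rank}AB$.

**Corollary 5.2** (Closed orbits of factor pairs; source Corollary 5.2)**.** *The orbit of $(A,B)$ is closed exactly when the pair is minimal. Its closure contains exactly one closed orbit, which consists of the minimal factorizations of $AB$. A continuous invariant into a Hausdorff space depends only on $AB$.*

*Proof sketch.* The left half of (4) needs only $A'B=AB$ and $\operatorname{im}A'\subseteq\operatorname{im}A$. Letting $t\to1$ can therefore shrink $\operatorname{im}A$ to $\operatorname{im}AB$. Transposition handles the other factor. See Appendix B.2.

## 6 Conclusion

The orbit classification needs no structure theory for rank-deficient pairs. Once one factor is aligned, the line through the two pairs lies in both orbits, apart from finitely many points. For rescaling, one-unit limits and path products determine the closed orbits. These are the simplest proofs of the two theorems that I know. The line argument does need enough scalars to avoid the roots of two polynomials. This costs nothing over the reals, although the decomposition proof also applies over small finite fields.

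## A Proofs for Section 4

### A.1 The fixed-support quotient

*Proof of Theorem 4.1.* Log magnitudes identify $\Omega_{S,\sigma}$ with $\mathbb R^S$. The orbit of $y$ is

$$y+\operatorname{im}B_S^{\mathsf T}=\Pi_Sy+(\ker B_S)^\perp,$$

which meets $\ker B_S$ only at $\Pi_Sy$. For $u\perp\ker B_S$ we have $\|\Pi_Sy+u\|^2=\|\Pi_Sy\|^2+\|u\|^2$. This proves (b) and the bijectivity in (a). Applied to $y'-y$, it shows that the distance between two orbits is $\|\Pi_Sy'-\Pi_Sy\|$. □

### A.2 Closed orbits

*Proof of Theorem 4.2.* **Step 1: $w_{\rm bb}$ lies in the orbit closure of $w$.** Suppose $w\ne w_{\rm bb}$, and take a supported edge outside the core. Extend it in each direction along supported edges until a boundary vertex is reached or no edge is available. Acyclicity makes this terminate.

The result is not a boundary path. One of its ends is therefore a hidden vertex $v$ whose supported edges are all incoming or all outgoing. None of these edges is in the core. Let $r_v\to0$ in the first case and $r_v\to\infty$ in the second, with all other scales equal to $1$. The limit deletes these edges and changes nothing else, so it has the same core and a smaller support. Repeat and apply (2).

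**Step 2: if $r^{(n)}\cdot w\to z$, then $z_{\rm bb}\in\mathcal D_+\cdot w_{\rm bb}$.** By (1) and continuity, $p_\gamma(z)=p_\gamma(w)$ for every boundary path $\gamma$. Thus $z$ and $w$ support the same boundary paths. If a hidden vertex $v$ lies on one of them, let $\pi$ be the initial segment ending at $v$. By (1),

$$r^{(n)}_v=\frac{p_\pi(r^{(n)}\cdot w)}{p_\pi(w)}\longrightarrow\frac{p_\pi(z)}{p_\pi(w)}=:r_v.$$

This limit of positive numbers is nonzero, hence positive. Put $r_v=1$ at all other vertices. Taking limits on each core edge gives $z_{\rm bb}=r\cdot w_{\rm bb}$.

**Part (a).** If $w\ne w_{\rm bb}$, Step 1 gives a limit with smaller support, which is outside the orbit. If $w=w_{\rm bb}$, every limit $z$ vanishes off the core edges of $w$, which are also the core edges of $z$. Step 2 then gives $z=z_{\rm bb}\in\mathcal D_+\cdot w$.

**Part (b).** The orbit of $w_{\rm bb}$ is closed by (a), and it lies in the closure by Step 1. If $z$ is in the closure and has a closed orbit, then $z=z_{\rm bb}$ by (a). Step 2 places it in the orbit of $w_{\rm bb}$.

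**Part (c).** If the action is nontrivial, some edge has a hidden endpoint. A nonzero $w$ supported on that edge has $w_{\rm bb}=0$, so its orbit closure contains $0$. Hence $[w]$ is not a closed point of the quotient, which is therefore not Hausdorff. Every continuous invariant into a Hausdorff space agrees at $w$ and $0$. □

### A.3 The invariant ring

*Proof of Theorem 4.3.* A rescaling multiplies each monomial by a scalar. A polynomial is therefore invariant exactly when all its monomials are. Boundary-path products are invariant by (1).

Let $m$ be a nonconstant invariant monomial, and let $w$ be the indicator vector of its variables. Step 1 above gives $m(w_{\rm bb})=m(w)=1$, so $w_{\rm bb}\ne0$. Hence some boundary-path product $p_\gamma$ divides $m$. The quotient is invariant, and induction on degree writes $m$ as a product of boundary-path products.

No proper subset of a boundary path contains a boundary path. So $p_\gamma$ has no invariant monomial divisors except $1$ and itself. This identifies the indecomposable monomials.

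The count is the standard argument, also used in the source paper. Let $c(f)$ be the vector of coefficients of the $p_\gamma$ in $f$. For invariants $f$ and $f'$, indecomposability gives

$$c(ff')=f(0)\,c(f')+f'(0)\,c(f).$$

The vectors $c(f_i)$ of any generating family therefore span all the vectors $c(p_\gamma)$. These are linearly independent, so the family has at least one member per boundary path. □

## B Proofs for Section 5

### B.1 The orbit classification

*Proof of Theorem 5.1.* The action preserves the product, the image of $A$, and the kernel of $B$, so (3) is necessary.

Assume (3). Since $\ker B=\ker B'$, the rule $Bx\mapsto B'x$ is an isomorphism from $\operatorname{im}B$ to $\operatorname{im}B'$. Extend it to an automorphism of $H$ and apply that automorphism to $(A,B)$. This reduces the problem to $B=B'$.

Put $D=A'-A$. Then $DB=0$ and $\operatorname{im}D\subseteq\operatorname{im}A=\operatorname{im}A'$. The inclusion gives $AA^\dagger D=D=A'A'^\dagger D$. Hence the maps

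$$P_t=I+tA^\dagger D,\qquad Q_t=I+(t-1)A'^\dagger D$$

satisfy

$$AP_t=A+tD=A'Q_t,\qquad P_tB=B=Q_tB.$$

The polynomials $\det P_t$ and $\det Q_t$ are nonzero, because $P_0=Q_1=I$. Choose $t$ that is a root of neither, and put $g=Q_tP_t^{-1}$. Then $Ag^{-1}=A'$ and $gB=B$. □

### B.2 Closed orbits of factor pairs

*Proof of Corollary 5.2.* Put $M=AB$. Every factorization $M=A'B'$ has $\operatorname{im}A'\supseteq\operatorname{im}M$ and $\ker B'\subseteq\ker M$, and it is minimal exactly when both inclusions are equalities. The minimal factorizations thus form the closed set

$$F_M=\{(A',B'):\ A'B'=M,\ \ MM^\dagger A'=A',\ \ B'M^\dagger M=B'\}.$$

This set contains $(A_0,B_0)=(MM^\dagger A,\ BM^\dagger M)$, and it is a single orbit by Theorem 5.1.

The difference $D=A_0-A$ satisfies $DB=0$ and $\operatorname{im}D\subseteq\operatorname{im}A$. With $P_t=I+tA^\dagger D$, it follows that

$$(A+tD,\,B)=P_t^{-1}\cdot(A,B)$$

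for all but finitely many $t$. Letting $t\to1$ puts $(A_0,B)$ in the orbit closure of $(A,B)$. The same argument for the pair $(B^{\mathsf T},A_0^{\mathsf T})$, whose product is $M^{\mathsf T}$, puts $(A_0,B_0)$ in the orbit closure of $(A_0,B)$. By (2), the orbit closure of every factorization of $M$ contains $F_M$.

Consequently $F_M$ is the only closed orbit with product $M$. This proves the first claim. The second follows because the product is constant on orbit closures. Finally, a continuous invariant into a Hausdorff space takes the same value at $(A,B)$ as on $F_M$, so it depends only on $M$. □
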